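\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}
\title{Half of the Classes May Be Missed:\\ Optimal Risk Bounds for Multi-class Classification with Inexact Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the number of classes $C$ is huge, margins are computed by a search that can overlook competing classes. The risk bound of Belyy and Sholokhov for this setting lets the search fail with probability only $\delta/n$ on each of $n$ examples, and it is linear in $C$ even for kernel machines. We allow any constant miss rate $\beta<1$, with a classifier that may be fitted to the misses that occurred. Arbitrarily correlated misses cost a factor $1/(1-\beta)$. For independent misses, a corrected loss removes this factor, and we determine the optimal remainder. Let $t$ be the capacity term: $C$ times a Rademacher complexity over the margin in general, or $\sqrt{B\log C/n}$ for kernel machines with squared norm-to-margin ratio $B$. The remainder has order $t$ for $\beta\le1/2$ and $t^{(1-\beta)/\beta}/\sqrt{\log(e/t)}$ for $\beta>1/2$. For kernel machines we also obtain the remainder at every level of the risk, down to a fast rate on separable data. Lower bounds match these results up to constant factors when $n$ is polynomial in $C$ and the capacity is not too small.
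\end{abstract}

\section{Introduction}

Text categorization, tagging and recommendation lead to classification problems in which scoring every class on every training example is too expensive. The competitors of the true class are then found by an approximate search or by sampling. Some are overlooked, so the observed margins are too optimistic, and a learner can lower its observed loss by moving its errors to places where the search does not look.

Belyy and Sholokhov \cite[Theorem~1]{BS} bound the risk by an inexact margin loss plus $4C\widehat\Rad_n/\rho$ and a confidence term. Here $\rho$ is the margin level and $\widehat\Rad_n$ is the Rademacher complexity of one score. For kernel machines their capacity term is $4C\sqrt{B/n}$. They assume a failure probability $\delta/n$ per example, so that most likely the search never fails on the sample.

Much more is known for exact margins, starting with \cite{KP}. In terms of $\widehat\Rad_n$, the linear dependence on $C$ \cite{KMS} cannot be improved in general \cite{MR}. A factor $\sqrt C$, up to logarithms, suffices in front of the larger worst-case complexity \cite{FR}. For kernel machines, Lei et al.\ \cite{Lei} obtain $\sqrt{B/n}\log^{3/2}(Cn)$. With sampled classes, Reddi et al.\ \cite{Reddi} bound the generalization error of a surrogate loss averaged over the sampling, while their margin bound uses exact margins. None of these results says how well the risk can be bounded from a search that misses a constant fraction of the competitors.

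We answer this question in three steps.
\begin{enumerate}
\item We prove risk bounds, uniform over the class, for every miss rate $\beta<1$ (Theorem~\ref{thm:main}). With independent misses the rate can be raised from $\delta/n$ to $1/2$ without changing the order of the general bound of \cite{BS}, while in the kernel bound $C$ becomes $\sqrt{\log C}$.
\item For multi-class support vector machines we give a bound that improves as the risk decreases. On separable data it has order $B\log(Cn)/n$ for every $\beta<1$ (Theorem~\ref{thm:svm}).
\item We show that no function of the retrieved score differences does better, by more than a constant factor, in the extreme classification range (Theorem~\ref{thm:lower}).
\end{enumerate}

For one fixed classifier, our problem is close to lossy population recovery. The threshold $1/2$ and the exponent $(1-\beta)/\beta$ for that problem are due to Polyanskiy, Suresh and Wu \cite{PSW}; see also \cite{PW}. Our two scalar lemmas adapt their complex-analytic method. The alternating correction used for $\beta\le1/2$ goes back to \cite{GT,DRWY}, and related corrections are used for missing labels \cite{SB}. Our subject is the cost of choosing the classifier after the misses are known. This needs new arguments on both sides: the corrected loss is not monotone in the scores, and at $\beta=1/2$ it is a parity, while two fixed classifiers cannot produce the capacity term in a lower bound. We also borrow Gaussian perturbation from PAC-Bayesian margin analysis \cite{LST}, and the use of rejection sampling from channel simulation \cite{HJMR}.

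Section~\ref{sec:margin} contains the model and the upper bounds, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:results} compares the rates. Three lemmas are proved in the Appendix.

\section{Multi-class Margin Classification}\label{sec:margin}

Examples $(x,y)$ are drawn from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,C\}$ and $C\ge2$. Let $\F$ be a class of score functions $f:\mathcal X\times\mathcal Y\to\mathbb R$. The \emph{gap} of a wrong class $j\ne y$ is $f(x,y)-f(x,j)$, and the margin $m_f(x,y)$ is the smallest gap. For a fixed $\rho>0$ put
\[
R(f)=\Prob(m_f\le0),\qquad R_\rho(f)=\Prob(m_f<\rho).
\]
With independent uniform signs $\sigma_i$, let
\[
\widehat\Rad_n=\max_{j}\E_\sigma\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(x_i,j),\qquad
\Rad_n=\max_{j}\E_{x,\sigma}\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(x_i,j).
\]
Given a feature map $\phi$ into the unit ball of a separable Hilbert space, the kernel class is
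\[
\F_\Omega=\Big\{(x,j)\mapsto\langle\omega_j,\phi(x)\rangle:\ \|\mathbf W\|^2=\sum_j\|\omega_j\|^2\le\Omega^2\Big\},\qquad B=\Omega^2/\rho^2 .
\]
Any other bound on $\|\phi\|$ can be absorbed into $\Omega$. As usual, we assume that suprema can be taken over countable subclasses. The letter $c$ denotes absolute constants and $c_\beta$ constants depending only on $\beta$; both may change from line to line. Throughout, $q=1-\beta>0$.

\begin{definition}
Each example comes with a random set $N\subseteq\mathcal Y\setminus\{y\}$ of \emph{visible} classes, and the triples $z_i=(x_i,y_i,N_i)$, $i\le n$, are i.i.d. The \emph{miss rate is at most $\beta$} if $\Prob(j\notin N\mid x,y)\le\beta$ for all $j\ne y$. The misses are \emph{independent with rate $\beta$} if, given $(x,y)$, these events are independent and have probability exactly $\beta$.
\end{definition}

We consider two outputs of the search. An \emph{inexact margin} with tolerance $\varepsilon\ge0$ is any number satisfying
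\begin{equation}\label{eq:inexact}
\bar m_f(z)\le\min_{j\in N}\{f(x,y)-f(x,j)\}+\varepsilon\rho\qquad(\min\emptyset=+\infty).
\end{equation}
The \emph{report} $O_f(z)$ is the multiset of those gaps of visible classes that are smaller than $\rho$. Neither output requires knowing $N$.

Our rates are expressed by the following function on $(0,1]$:
\[
\psi_\beta(t)=\begin{cases}t,&\beta\le1/2,\\ t^{(1-\beta)/\beta}\big/\sqrt{\log(e/t)},&\beta>1/2.\end{cases}
\]
It is increasing, $\psi_\beta(t)/t^2$ is decreasing, and $\psi_\beta(1)=1$.

\begin{theorem}\label{thm:main}
Let $\mathfrak C=C\Rad_n/\rho$ for an arbitrary class $\F$, or $\mathfrak C=\sqrt{B\log C/n}$ for $\F=\F_\Omega$. Fix $\delta\in(0,1)$ and $t\ge\mathfrak C+\sqrt{\log(4/\delta)/n}$.

(a) If the miss rate is at most $\beta$, then with probability at least $1-\delta$, for all $f\in\F$ and all $\bar m_f$ satisfying \eqref{eq:inexact},
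\[
(1-\beta)R(f)\le\frac1n\sum_{i=1}^n\Ind{\bar m_f(z_i)<(1+\varepsilon)\rho}+ct .
\]

(b) If the misses are independent with rate $\beta$ and $t\le1$, there is an explicit loss $\ell$ on reports such that, with probability at least $1-\delta$, for all $f\in\F$,
\[
R(f)-c_\beta\psi_\beta(t)\ \le\ \frac1n\sum_{i=1}^n\ell(O_f(z_i))\ \le\ R_\rho(f)+c_\beta\psi_\beta(t).
\]
In particular, a minimizer $\hat f$ of the corrected empirical loss has $R(\hat f)\le\inf_{f}R_\rho(f)+2c_\beta\psi_\beta(t)$.

For $\beta\le1/2$ the constant in (b) is absolute and $\ell$ does not depend on $t$. In that case, and in (a), one may use $\widehat\Rad_n$ in place of $\Rad_n$.
\end{theorem}

\begin{proof}
Rescale the scores so that $\rho=4$. Fix a smooth probability density $\kappa$ supported in $[1,3]$. A \emph{profile} is a continuously differentiable function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Draw $\theta\sim\kappa$ and, independently, a possibly random profile $\chi$. Then \emph{flag} each wrong class $j$ independently with probability $\chi(\theta-f(x,y)+f(x,j))$. Let $A$ be the flagged set. It is independent of $N$ given $(x,y)$.

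A class with gap at most $0$ is always flagged, and a class with gap at least $\rho$ never is. Hence
\begin{equation}\label{eq:sandwich}
R(f)\le\Prob(A\ne\emptyset)\le R_\rho(f).
\end{equation}
It also follows that, for a bounded $g:\{0,1,\dots\}\to\mathbb R$, the quantity
\begin{equation}\label{eq:loss}
\ell^g(O_f(z))=\E\big[g(|A\cap N|)\mid z\big]
\end{equation}
depends only on the report. Lemma~\ref{lem:smooth} chooses the profile so that the class of these losses has empirical Rademacher complexity at most $c\|g\|_\infty C\widehat\Rad_n/\rho$, or at most $c\|g\|_\infty\sqrt{B\log C/n}$ in the kernel case.

Recall the standard deviation bound \cite[Theorem~3.1]{MRT}. For a class with values in $[-M,M]$, with probability at least $1-\delta$, every empirical mean is within $2\Rad+6M\sqrt{\log(4/\delta)/(2n)}$ of its expectation. Here $\Rad$ may be either the empirical or the expected Rademacher complexity. Thus, with that probability,
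\begin{equation}\label{eq:dev}
\sup_{f\in\F}\Big|\frac1n\sum_i\ell^g(O_f(z_i))-\E\,\ell^g(O_f(z))\Big|\le c\|g\|_\infty t .
\end{equation}

For (a), take $g(k)=\Ind{k\ge1}$. The loss is at most $\Ind{O_f\ne\emptyset}\le\Ind{\bar m_f<(1+\varepsilon)\rho}$. If $m_f(x,y)\le0$, a best wrong class is flagged, and it is visible with probability at least $q$. So $\E\ell^g\ge qR(f)$, and \eqref{eq:dev} gives the claim.

For (b), note that given $(x,y)$ and $A$, the count $|A\cap N|$ has law $\Bin(|A|,q)$. For every $\eta\in(0,1]$, Lemma~\ref{lem:correct} gives a function $g_\eta$ with
\begin{equation}\label{eq:g}
g_\eta(0)=0,\qquad\sup_{v\ge1}\big|\E g_\eta(\Bin(v,q))-1\big|\le c_\beta\psi_\beta(\eta),\qquad\eta\|g_\eta\|_\infty\le c_\beta\psi_\beta(\eta).
\end{equation}
Take $\ell=\ell^{g_t}$. Then $|\E\ell-\Prob(A\ne\emptyset)|\le c_\beta\psi_\beta(t)$, and \eqref{eq:sandwich} and \eqref{eq:dev} prove (b). For $\beta\le1/2$ the function $g_\eta$ is bounded by $2$ and does not depend on $\eta$, which gives the last assertions.
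\end{proof}

\paragraph{Margin approximation.}
We read the accuracy condition of \cite{BS} as $\bar m_f-m_f\le\varepsilon\rho$, since the gap of a returned class is never below $m_f$. Their hypothesis makes it hold on all $n$ examples with probability $1-\delta$. On that event, (a) applies with $\beta=0$.

They measure the empirical loss by a hinge, whereas we count margin errors. Applying (a) at level $\vartheta\rho$, for $0<\vartheta<1$, gives the hinge term $\frac1{(1-\vartheta)n}\sum_i(1+\varepsilon-\bar m_f(z_i)/\rho)_+$ and the remainder $ct/\vartheta$.

Our visible sets may be reused throughout training, but they do not depend on $f$. Some restriction of this kind is needed for a uniform bound. Indeed, suppose that a search fails independently on each pair $(f,i)$ with positive probability. Among infinitely many classifiers of risk one, almost surely some classifier makes all $n$ searches fail.

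Dependence on $f$, as in locality-sensitive hashing, is harmless for (a) if the search is rerun after $f$ is chosen. Suppose the new calls are independent and each is $\varepsilon\rho$-accurate with probability at least $q$. Apply (a) to the exact margins, and then Hoeffding's inequality to the calls. This gives the inequality in (a) for the chosen $f$ with probability at least $1-2\delta$.

Finally, the factor $1-\beta$ in (a) cannot be removed using only the smallest reported gap, even with independent misses. Let all gaps be $\pm\rho$. One classifier has exactly one negative gap on every example, so its risk is $1$. Another has $C-1$ negative gaps on a fraction $q/(1-\beta^{C-1})$ of the examples and none elsewhere. The smallest reported gap has the same law for both, while the ratio of their risks tends to $1/q$ as $C\to\infty$. This is why (b) uses the whole report.

\subsection{Multi-Class Support Vector Machines}

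For the kernel class, the remainder shrinks with the risk.

\begin{theorem}\label{thm:svm}
Let the misses be independent with rate $\beta$, let $B\ge1$, and put
\[
t^2=\frac{B\log(2Cn)+\log(1/\delta)}n,\qquad\Psi(\alpha)=(\alpha+t^2)\,\psi_\beta\Big(\frac t{\sqrt{\alpha+t^2}}\Big).
\]
There is a statistic $U_f=U(O_f(z_1),\dots,O_f(z_n))$ such that, with probability at least $1-\delta$, for all $f\in\F_\Omega$,
\[
R(f)\le U_f\le R_\rho(f)+c_\beta\Psi(R_\rho(f)).
\]
\end{theorem}

For $\beta\le1/2$ the remainder has order $t\sqrt{R_\rho(f)}+t^2$. For every $\beta<1$, if some $f$ has $R_\rho(f)=0$, then a minimizer of $U_f$ has risk at most $c_\beta t^2$.

\begin{proof}
We use another flagging rule. Add independent $N(0,\tau)$ noise to all $C$ scores, where $\tau=\rho^2/(32\log(2Cn))$, and flag the wrong classes whose noisy gap is below $\rho/2$. Let $A$ be the flagged set, and put
\[
\alpha_f=\Prob(A\neq\emptyset),\qquad L_f^g(z)=\E[g(|A\cap N|)\mid z].
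\]
With probability at least $1-1/n$, all noise terms are smaller than $\rho/4$ in absolute value. Hence
\begin{equation}\label{eq:sandwich2}
R(f)-1/n\le\alpha_f\le R_\rho(f)+1/n .
\end{equation}
For the same reason, discarding the unreported classes changes $L_f^g(z)$ by at most $2\|g\|_\infty/n$. Let $\widehat L_f^g$ be the sample mean after this discarding. It is a function of the reports.

Fix a nonzero $g$ with $g(0)=0$, and fix $\eta\in(0,1]$. Let $Q_{\mathbf W}$ be the law of the matrix $\mathbf V$ obtained by adding independent $N(0,\tau)$ noise to the coordinates of $\mathbf W$ in an orthonormal basis. For each $x$, the series defining $\mathbf V\phi(x)$ converge almost surely, and
\[
\mathrm{KL}(Q_{\mathbf W}\|Q_0)\le\Omega^2/(2\tau)=16B\log(2Cn).
\]
The noisy scores can be generated as $\mathbf V\phi(x)$ plus further independent noise of variance $\tau(1-\|\phi(x)\|^2)$. Averaging over this further noise, define
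\[
H(\mathbf V,z)=\E[g(|A\cap N|)\mid\mathbf V,z]/\|g\|_\infty,\qquad\alpha(\mathbf V)=\Prob(A\ne\emptyset\mid\mathbf V).
\]
Then $|H|\le1$ and $\E_zH^2\le\alpha(\mathbf V)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, for each $\mathbf V$ the variables
\[
F_\pm(\mathbf V)=\pm\eta\sum_i\big(H(\mathbf V,z_i)-\E_zH(\mathbf V,z)\big)-n\eta^2\alpha(\mathbf V)
\]
satisfy $\E e^{F_\pm}\le1$. By Markov's inequality, both $\E_{Q_0}e^{F_\pm}$ are at most $2(n+2)/\delta$, except with probability $\delta/(n+2)$. On this event, the change of measure inequality
\begin{equation}\label{eq:dv}
\E_QF\le\mathrm{KL}(Q\|Q_0)+\log\E_{Q_0}e^F
\end{equation}
gives, for all $f\in\F_\Omega$,
\begin{equation}\label{eq:pac}
|\widehat L^g_f-\E L^g_f|\le\|g\|_\infty\big(\eta\alpha_f+ct^2/\eta\big).
\end{equation}

We apply \eqref{eq:pac} to $n+2$ pairs $(g,\eta)$. The first is $g(k)=\Ind{k\ge1}$ with $\eta=q/2$; write $\hat\alpha_f$ for the resulting $\widehat L_f^g$. Here $q\alpha_f\le\E L_f^g\le\alpha_f$, so $\hat\alpha_f+t^2$ and $\alpha_f+t^2$ agree up to a factor $c_\beta$. The other pairs are $(g_\eta,\eta)$ for $\eta\in\{1,1/2,\dots,1/(n+1)\}$. By \eqref{eq:g} and \eqref{eq:pac},
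\[
|\widehat L_f^{g_\eta}-\alpha_f|\le c_\beta\psi_\beta(\eta)\big(\alpha_f+t^2/\eta^2\big).
\]
As $t^2\ge1/n$, some $\eta$ in this grid is within a factor $2$ of $t/\sqrt{\hat\alpha_f+t^2}$. For that $\eta$, the right side is at most $c_\beta\Psi(\hat\alpha_f)$.

By the monotonicity properties of $\psi_\beta$, the function $\Psi$ is increasing, $\Psi\ge t^2\ge1/n$, and $\Psi(\hat\alpha_f)\le c_\beta\Psi(R_\rho(f))$. In view of \eqref{eq:sandwich2}, the statistic $U_f=\widehat L_f^{g_\eta}+c_\beta\Psi(\hat\alpha_f)$, with a large enough constant, has the stated properties.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A statistic $U_f=U(O_f(z_1),\dots,O_f(z_n))$ is a \emph{risk bound of width $\Delta$} for $(\F,\mathcal D)$ if, with probability at least $2/3$,
\[
R(f)\le U_f\le R_\rho(f)+\Delta\quad\text{for all }f\in\F .
\]
The function $U$ is arbitrary. It need not be an average of losses, and it may be designed for $\F$.

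\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1)$ and an integer $K\ge1$, and let the misses be independent with rate $\beta$. There are $c_1,c_2>0$, depending only on $\beta$ and $K$, for which the following holds. Let $C\ge c_1$, let $1\le u\le C^K$ be an integer, and suppose that
\[
t^2:=u\log C/n\le\alpha\le1 .
\]
If $\beta>1/2$, assume also that $\min(C,u)\ge c_1\log^4n$. Then there are a finite class $\F$ and distributions $\mathcal D_0,\mathcal D_1$ such that:
\begin{itemize}
\item $\F$ lies in a kernel class with $B=27u$, and $R_\rho(f)\le\alpha$ for all $f\in\F$ under both distributions;
\item if $u\ge C$, then $C\Rad_n/\rho\le30t$ under both distributions;
\item every risk bound of width $\Delta$ for both $(\F,\mathcal D_0)$ and $(\F,\mathcal D_1)$ has
\[
\Delta\ge c_2\,\alpha\,\psi_\beta(t/\sqrt\alpha).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The risk will be larger under $\mathcal D_1$. The learner will hide the difference by choosing which wrong classes receive high scores.

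\emph{The laws of the counts.} For a law $\pi$ on $\{0,1,\dots\}$, let $\bar\pi$ be the law of $\Bin(v,q)$ with $v\sim\pi$. Put $\eta=c_0t/\sqrt\alpha$, with a small $c_0=c_0(\beta,K)$. Lemma~\ref{lem:prior} gives laws $\pi_0,\pi_1,\pi_*$ and a function $d$ with $|d|\le q\beta$ such that
\begin{gather}
\pi_0(0)-\pi_1(0)\ge\psi_\beta(\eta),\qquad\sum_k\bar\pi_*(k)d(k)^2\le c_\beta\eta^2,\label{eq:prior1}\\
\bar\pi_0(k)-\bar\pi_1(k)=\bar\pi_*(k)d(k)-\bar\pi_*(k-1)d(k-1)\qquad(k\ge0),\label{eq:prior2}
\end{gather}
where the last term is zero for $k=0$. Since $\eta\ge c_0/\sqrt n$, the lemma also shows that each of the three laws gives mass at most $1/(10n)$ to $\{v>V\}$. Here $V=1$ if $\beta\le1/2$, and $V=O_{\beta,K}(\log^2n)$ otherwise. For large $c_1$ we have $1\le V\le C/4$ and $V^2\le u$.

\emph{The class.} Inputs are pairs $(v,j)\in\{0,\dots,V\}\times\{0,\dots,u\}$, and the label is always $C$. Call the classes $V+1,\dots,C-1$ \emph{spare}; there are at least $C/2$ of them. Let $\mathsf a$ range over the maps from $\{1,\dots,u\}$ to the spare classes that use each class at most $s=\lceil4u/C\rceil$ times. On input $(v,j)$, the classifier $f_{\mathsf a}$ gives score $\rho$ to class $C$. It gives score $2\rho$ to the classes $1,\dots,v$ and, if $j\ge1$, to $\mathsf a(j)$. All other scores are zero. Every reported gap equals $-\rho$, so a report is just a count.

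With orthonormal vectors $e_*,e_v,e_j'$ and $\phi(v,j)=(e_*+e_v+e'_j)/\sqrt3$, these scores are linear, and
\[
\|\mathbf W\|^2\le(3+12V^2+12u)\rho^2\le27u\rho^2 .
\]

Suppose that $u\ge C$, so that $s\le5u/C$. Only the spare scores depend on $\mathsf a$. Each is $2\rho$ times the indicator of at most $s$ nonzero values of $j$. There are at most $(eu/s)^s\le(eC)^s$ such sets, and each has probability at most $s/u$ under the distributions defined next. The exponential maximal inequality with parameter $t\le1$, together with $\cosh t-1\le t^2$, gives
\[
\frac{n\Rad_n}{2\rho}\le\frac{s\log(eC)}t+\frac{nts}u\le\frac{15nt}C .
\]

\emph{The distributions.} Under $\mathcal D_b$, the input is $(0,0)$ with probability $1-\alpha$. With probability $\alpha/2$ it is $(\min(v,V),0)$, where $v\sim\pi_b$. With probability $\alpha/2$ it is $(\min(v,V),j)$, where $v\sim\pi_*$ and $j$ is independent and uniform on $\{1,\dots,u\}$. Every $f\in\F$ has
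\[
R(f)=R_\rho(f)=r_b:=\alpha-\alpha\pi_b(0)/2 .
\]
In analyzing the counts we omit the truncation at $V$. This changes each experiment by at most $1/10$ in total variation. The count of example $i$ is then $k_i\sim\Bin(v_i,q)$, plus the visibility bit of $\mathsf a(j_i)$ if $j_i\ge1$. Under $\mathcal D_0$, for a fixed $\mathsf a$, the counts are i.i.d.\ with law
\begin{equation}\label{eq:target}
(1-\alpha)\delta_0+\tfrac\alpha2\bar\pi_0+\tfrac\alpha2\,\bar\pi_**\Ber(q).
\end{equation}
By \eqref{eq:prior2}, they would have exactly this law under $\mathcal D_1$ if the added bits were conditionally independent with laws $\Ber(q-d(k_i))$. We now choose $\mathsf a$ so that this is nearly true.

\emph{Fitting the misses.} Work under $\mathcal D_1$ and condition on all $(j_i,k_i)$. For $j\ge1$, let $I_j=\{i:j_i=j\}$. Each spare class has a column $\xi\in\{0,1\}^{I_j}$ of visibility bits, with law $P_j=\Ber(q)^{I_j}$. These columns are independent over classes and over $j$. The desired law $Q_j=\bigotimes_{i\in I_j}\Ber(q-d(k_i))$ has density
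\[
\Lambda_j(\xi)=\prod_{i\in I_j}(1+Y_i),\qquad Y_i=-d(k_i)(\xi_i-q)/(q\beta).
\]
Treat $j=1,\dots,u$ in turn. At each step, at least $C/4$ spare classes have been used fewer than $s$ times. Inspect them in order, and accept a class with probability $\min(1,\Lambda_j(\xi)/\sqrt C)$. Let $\mathsf a(j)$ be the first accepted class, or any available class if none is accepted.

Each trial succeeds with probability at most $C^{-1/2}$. Summing over the trials, the probability of accepting a column equal to $\xi$ is therefore at least
\[
P_j(\xi)\min(\Lambda_j(\xi),\sqrt C)\,(1-e^{-\sqrt C/4}).
\]
This is also a lower bound on $Q_j(\xi)$. So, whatever happened at earlier steps, the law of the chosen column is within $\E_{P_j}(\Lambda_j-\sqrt C)_++e^{-\sqrt C/4}$ of $Q_j$ in total variation.

Put $m=2K+5$. Under $P_j$ we have $|Y_i|\le1$, $\E Y_i=0$ and $\E Y_i^2=d(k_i)^2/(q\beta)$. Hence $\E(1+Y_i)^m\le1+2^m\E Y_i^2$. Averaging also over the independent pairs $(j_i,k_i)$ and using \eqref{eq:prior1}, we get
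\[
\E\Lambda_j^m\le\exp\big(2^mc_\beta\,n\alpha\eta^2/u\big)=\exp\big(2^mc_\beta c_0^2\log C\big)\le C
\]
for small $c_0$. Thus $\E(\Lambda_j-\sqrt C)_+\le C^{1-(m-1)/2}=C^{-K-1}$. The total error over the $u$ steps is at most $1/C+C^Ke^{-\sqrt C/4}\le1/10$.

The reports of the chosen classifier under $\mathcal D_1$ are therefore within $3/10$, in total variation, of the reports of a fixed classifier under $\mathcal D_0$. If $r_0+\Delta<r_1$, the event $\{U\le r_0+\Delta\}$ would have probability at most $1/3$ for the former and at least $2/3$ for the latter. This is impossible, so
\[
\Delta\ge r_1-r_0\ge\tfrac\alpha2\psi_\beta(\eta)\ge\tfrac{c_0^2}2\,\alpha\,\psi_\beta(t/\sqrt\alpha).\qedhere
\]
\end{proof}

\section{Results}\label{sec:results}

Table~\ref{tab} compares the remainders at constant confidence. With $\alpha=1$, Theorem~\ref{thm:lower} matches both forms of Theorem~\ref{thm:main}(b) throughout its range, including all logarithmic factors. When $n\le C^K$, it also matches Theorem~\ref{thm:svm} at every risk level $\alpha\ge t^2$.

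For $0<\beta\le1/2$ the lower bound applies already with $u=1$. Then $B$ is a constant and each classifier has only three nonzero weight vectors, yet the factor $\sqrt{\log C}$ is necessary. It arises because the learner can select a wrong class that the search happened to miss unusually often.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}
\hline
Bound&Misses&Arbitrary class&Kernel class\\\hline\hline
\cite{BS}&probability $\delta/n$&$C\widehat\Rad_n/\rho$&$C\sqrt{B/n}$\\
\cite{Lei}&none&--&$\sqrt{B/n}\,\log^{3/2}(Cn)$\\\hline
Thm.~\ref{thm:main}(a), for $(1-\beta)R$&correlated, $\beta<1$&$C\widehat\Rad_n/\rho$&$\sqrt{B\log C/n}$\\
Thm.~\ref{thm:main}(b)&independent, $\beta\le1/2$&$C\widehat\Rad_n/\rho$&$\sqrt{B\log C/n}$\\
Thm.~\ref{thm:main}(b)&independent, $\beta>1/2$&$\psi_\beta(C\Rad_n/\rho)$&$\psi_\beta(\sqrt{B\log C/n})$\\
Thm.~\ref{thm:svm}, $R_\rho(f)=0$&independent, $\beta<1$&--&$B\log(Cn)/n$\\\hline
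\end{tabular}
\caption{Orders of the remainders for fixed $\beta$, with confidence terms omitted.}\label{tab}
\end{table}

\section{Conclusion}

A margin search does not have to succeed on every example to support a risk bound. With independent misses it may overlook half of the competing classes, and above that rate the remainder degrades exactly as $\psi_\beta$ prescribes.

The corrected bounds need a known miss rate and visible sets that do not depend on the classifier, so they do not cover a hash index reused adaptively. The corrected loss is not convex, and we make no claim about minimizing it efficiently. The lower bound concerns statistics of the reported gaps; it does not cover procedures that also inspect the inputs or the identities of the classes.

\appendix
\section{Appendix}
\subsection{Lemmas for Theorems~\ref{thm:main} and~\ref{thm:svm}}

\begin{lemma}\label{lem:smooth}
Let $\rho=4$ and $M=\|g\|_\infty$. There is a profile for which, on every sample, the losses \eqref{eq:loss} indexed by $f\in\F$ have empirical Rademacher complexity at most $cMC\widehat\Rad_n$. For $\F=\F_\Omega$, there is a random profile, with law depending only on $C$, for which it is at most $cM\Omega\sqrt{\log C/n}$.
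\end{lemma}

\begin{proof}
Fix $(y,N)$. For $p\in[0,1]^N$, let $G(p)=\E g(\sum_{j\in N}b_j)$ with independent $b_j\sim\Ber(p_j)$. This function is affine in each variable, with $|G|\le M$ and $|\partial_jG|\le2M$. As a function of the score vector $s\in\mathbb R^C$, the loss is
\[
L(s)=\E_\chi\int\kappa(s_y-w)\,G\big((\chi(s_j-w))_{j\in N}\big)\,dw .
\]
In particular, $|\partial_yL|+|\partial_y^2L|\le cM$.

\emph{Arbitrary classes.} Take $\chi(s)=\sin^2(\pi(s+1)/4)$ on $[-1,1]$, so that $(\chi')^2=\frac{\pi^2}4\chi(1-\chi)$ everywhere. The covariance of $g(\sum b_j)$ with $b_j$ is $p_j(1-p_j)\partial_jG$. Bessel's inequality therefore gives
\[
\sum_jp_j(1-p_j)(\partial_jG)^2\le M^2 .
\]
Thus $L$ is $cM$-Lipschitz in the Euclidean norm. Maurer's inequality \cite{Maurer} states that, for $\lambda$-Lipschitz maps $L_i$ and independent signs $\sigma_{ij}$,
\[
\E\sup_f\sum_i\sigma_iL_i(f(x_i,\cdot))\le\sqrt2\lambda\,\E\sup_f\sum_{i,j}\sigma_{ij}f(x_i,j).
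\]
The last expectation is at most $nC\widehat\Rad_n$, which proves the first claim.

\emph{A loss with a small Laplacian.} Let $\Phi$ be the standard normal distribution function. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Put $T=1/(16\log C)$, draw $\tau$ uniformly from $[T,2T]$, and use the smooth profile
\[
\chi_\tau(s)=\zeta(s)\Phi(s/\sqrt\tau)+(1-\zeta(s))\Ind{s\ge0}.
\]
The function $\Phi(s/\sqrt\tau)$ solves the heat equation, and the derivatives of $\zeta$ vanish for $|s|<1/2$. Hence
\[
|\partial_\tau\chi_\tau-\tfrac12\chi_\tau''|\le c\tau^{-1/2}e^{-1/(8\tau)}\le cT^{-1/2}/C .
\]
Write $G_\tau=G((\chi_\tau(s_j-w))_{j\in N})$. Since $\partial_j^2G=0$,
\[
\Big|\partial_\tau G_\tau-\tfrac12\sum_{j\in N}\partial_{s_j}^2G_\tau\Big|
=\Big|\sum_{j\in N}\partial_jG\cdot(\partial_\tau\chi_\tau-\tfrac12\chi_\tau'')(s_j-w)\Big|\le cMT^{-1/2}.
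\]
The average of $\partial_\tau G_\tau$ over $\tau$ is $(G_{2T}-G_T)/T$, which is at most $2M/T$ in absolute value. So the Laplacian of the loss satisfies $|\nabla^2L|\le cM\log C$.

\emph{From the Laplacian to the complexity.} Let $P_\tau$ denote convolution with $N(0,\tau I_C)$. For the loss $L_i$ of example $i$, put $h_i=\lambda L_i-\frac12\nabla^2L_i$ with $\lambda=\log C$. Then $|h_i|\le D:=cM\lambda$. The function $L_i$ is smooth with bounded derivatives, so integrating $\frac d{d\tau}(e^{-\lambda\tau}P_\tau L_i)$ gives
\begin{equation}\label{eq:resolvent}
L_i=\int_0^\infty e^{-\lambda\tau}P_\tau h_i\,d\tau .
\end{equation}

We may restrict the weights to the span of the vectors $\phi_i=\phi(x_i)$. Fix $\tau>0$, let $Q_{\mathbf W}=N(\mathbf W,\tau I)$, and put $\tilde h_i=P_{\tau(1-\|\phi_i\|^2)}h_i$. Then $|\tilde h_i|\le D$ and
\[
P_\tau h_i(\mathbf W\phi_i)=\E_{\mathbf V\sim Q_{\mathbf W}}\tilde h_i(\mathbf V\phi_i).
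\]
Apply \eqref{eq:dv} to $F=\eta\sum_i\sigma_i\tilde h_i(\mathbf V\phi_i)$. Jensen's inequality and $\cosh s\le e^{s^2/2}$ give
\[
\E_\sigma\sup_{\|\mathbf W\|\le\Omega}\sum_i\sigma_iP_\tau h_i(\mathbf W\phi_i)\le\inf_{\eta>0}\Big(\frac{\Omega^2}{2\tau\eta}+\frac{\eta nD^2}2\Big)=D\Omega\sqrt{n/\tau}.
\]
By \eqref{eq:resolvent}, the empirical complexity is at most $D\Omega\sqrt{\pi/(\lambda n)}\le cM\Omega\sqrt{\log C/n}$.
\end{proof}

\begin{lemma}\label{lem:correct}
For every $\beta\in[0,1)$ and $\eta\in(0,1]$ there is a function $g_\eta$ satisfying \eqref{eq:g}.
\end{lemma}

\begin{proof}
Put $r=\beta/q$. We use the identity $\E z^{\Bin(v,q)}=(\beta+qz)^v$, with $0^0=1$. If $\beta\le1/2$, take $g_\eta(k)=1-(-r)^k$. It is bounded by $2$ and has mean exactly $1$ for every $v\ge1$.

Let $\beta>1/2$, so that $r>1$, and put $a=1+r^{-1}\log(1/\eta)$. As in \cite{PSW}, use the map $Z(w)=(w-1)/(w+1)$. For real $y$,
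\[
Z(iy)=-e^{-2i\arctan y},\qquad Z(r+iy)=\beta+qZ(iqy).
\]
Define
\[
J(w)=\frac{w(r-w)}{(r-1)(w-1)}\,e^{(w-1)^2+a(w-1)},\qquad h(k)=\frac1{2\pi}\int_{\mathbb R}J(r+iy)Z(iqy)^k\,dy .
\]
The function $h$ is real by conjugation symmetry. In the strip $0\le\operatorname{Re}w\le r$ we have $|Z|\le1$, and $J$ decays rapidly. Its only pole is $w=1$, with residue $1$, and $Z(1)=0$. The residue theorem gives
\[
\E h(\Bin(v,q))-\Ind{v=0}=\frac1{2\pi}\int_{\mathbb R}J(iy)Z(iy)^v\,dy .
\]
Apart from the factors $\pm e^{a(r-1)}$ and $\pm e^{-a}$ respectively, the last two integrals have the form
\[
I=\int_{\mathbb R}e^{i\varphi(y)}S(y)\,dy,\qquad\varphi(y)=ay-2k\arctan(by),\quad b\in\{q,1\},\ k\ge0 .
\]
Here $S$ is a Schwartz function that depends only on $\beta$ and vanishes at $0$. We claim that $|I|\le c_\beta/\sqrt a$, uniformly in $k$.

Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein} bounds such an integral over an interval by $c\lambda^{-1/l}(\sup|S|+\int|S'|)$, with both terms taken on that interval. It requires $|\varphi^{(l)}|\ge\lambda$ there, with either $l=2$, or $l=1$ and $\varphi'$ monotone.

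If $4kb\le a$, then $\varphi'\ge a/2$ and $\varphi'$ is monotone on each half-line, so $|I|\le c_\beta/a$. Otherwise $|\varphi''(y)|\ge ab^2|y|/(1+y^2)^2$. The range $2^j\le|y|\le2^{j+1}$ then contributes at most $c_\beta a^{-1/2}2^{-|j|/2}$. For $j\le0$ this uses $S(0)=0$, and for $j>0$ it uses the rapid decay of $S$ and $S'$. Summing over $j\in\mathbb Z$ proves the claim.

Consequently,
\[
\|h\|_\infty\le c_\beta e^{a(r-1)}/\sqrt a,\qquad\sup_{v\ge0}\big|\E h(\Bin(v,q))-\Ind{v=0}\big|\le c_\beta e^{-a}/\sqrt a .
\]
By the choice of $a$, the function $g_\eta=h(0)-h$ satisfies \eqref{eq:g}.
\end{proof}

\subsection{Lemma for Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:prior}
Let $\beta\in(0,1)$, and let $\eta>0$ be small enough in terms of $\beta$. There are laws $\pi_0,\pi_1,\pi_*$ and a function $d$ with $|d|\le q\beta$ satisfying \eqref{eq:prior1} and \eqref{eq:prior2}. If $\beta\le1/2$, the laws are supported on $\{0,1\}$. Otherwise, each gives mass at most $2\exp(-V/(c_\beta\log(1/\eta)))$ to $\{v>V\}$, for every integer $V\ge1$.
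\end{lemma}

\begin{proof}
For $\beta\le1/2$, take $\pi_0=\pi_*=\delta_0$, $\pi_1=(1-\eta)\delta_0+\eta\delta_1$ and $d\equiv q\eta$.

For $\beta>1/2$, put $r=\beta/q$, $a=r^{-1}\log(1/\eta)\ge1$ and $\gamma=a/(a+1)$. In the spirit of \cite{PSW,PW}, consider
\[
\Gamma(z)=\frac1{\sqrt{a+1}}\exp\Big(-a\,\frac{1+\gamma z}{1-\gamma z}\Big)=\sum_v\Gamma_vz^v .
\]
The exponential is bounded by $1$ for $|z|<1/\gamma$. Parseval's identity gives $\sum_v\Gamma_v^2\gamma^{-2v}\le1/(a+1)$. Since $1-\gamma^2\ge1/(a+1)$, Cauchy--Schwarz gives $\sum_{v\ge V}|\Gamma_v|\le\gamma^V$ for all $V\ge0$.

The coefficients of $(1-z)\Gamma(z)$ therefore form a signed measure whose positive and negative parts have the same mass, at most $1$. Complete these parts to probability laws $\pi_0$ and $\pi_1$ by adding equal masses at $0$. Then
\[
\pi_0(0)-\pi_1(0)=e^{-a}/\sqrt{a+1}\ge\psi_\beta(\eta),
\]
and both tails beyond $V$ are at most $2\gamma^V$. Let $\pi_*$ be geometric with mean $a/q$. It also has the required tail, and $\bar\pi_*(k)=\gamma^k/(a+1)$.

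Write $\Gamma(\beta+qz)=\sum_k\nu_kz^k$ and set $d(k)=q\nu_k/\bar\pi_*(k)$. The generating function of $\bar\pi_0-\bar\pi_1$ is $q(1-z)\Gamma(\beta+qz)$, which proves \eqref{eq:prior2}.

For $|z|\le1/\gamma$, the point $w=\gamma(\beta+qz)$ satisfies $|w-\gamma\beta|\le q<1-\gamma\beta$. On this disc,
\[
a\operatorname{Re}\frac{1+w}{1-w}\ge\frac{a\gamma\beta}{1-\gamma\beta}=\frac{a^2\beta}{aq+1}\ge ar-\frac rq .
\]
Hence $|\Gamma(\beta+qz)|\le c_\beta\eta/\sqrt{a+1}$ for $|z|\le1/\gamma$, and Parseval's identity gives $\sum_k\nu_k^2\gamma^{-2k}\le c_\beta\eta^2/(a+1)$. It follows that
\[
\sum_k\bar\pi_*(k)d(k)^2=q^2(a+1)\sum_k\nu_k^2\gamma^{-k}\le c_\beta\eta^2,\qquad|d(k)|\le c_\beta\eta\sqrt{a+1}.
\]
The last quantity is at most $q\beta$ when $\eta$ is small.
\end{proof}

\end{document}
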